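\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\cS{\mathcal S}
\newcommand\cM{\mathcal M}
\newcommand\one{\mathbf 1}
\newcommand\eps{\varepsilon}
\newcommand\ph{\varphi}
\newcommand\dt{\,\mathrm dt}
\DeclareMathOperator\cp{cap}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator*\esssup{ess\,sup}
\DeclareMathOperator*\essinf{ess\,inf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Boundary controllability of phase-field fracture\\ and the set of reachable crack patterns}
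\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines which crack patterns can be produced in quasi-static phase-field fracture by forces on an arbitrarily small part of the boundary. The model is the Ambrosio--Tortorelli energy of linearized elasticity with residual stiffness, with exact irreversibility and without viscosity. In three dimensions, every growing family of cracks can be tracked to any accuracy. The force is smooth in time, does not depend on the initial damage, and works for all solutions at once. The approximately reachable phase-fields form an explicit convex set. In two dimensions, a fully developed crack can be approached from the intact state if and only if each of its components touches the control boundary. Corresponding results are then proven for the space-time complementarity model of Khimin, Lankeit, Steinbach and Wick, and are applied to tracking type optimal control with vanishing Tikhonov parameter.

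\textbf{AMS:} 93B05, 74R10, 49J40, 35Q74
\end{abstract}

\section{Introduction}

The phase-field approach to brittle fracture goes back to the variational model \cite{FM} and to its regularization \cite{BFM} by the functional of Ambrosio and Tortorelli. The forward problem is well studied. Globally stable evolutions are constructed in \cite{Gia,TM,MR} and locally stable ones in \cite{KRZ,KN}. The sharp crack limit is treated in \cite{Gia} and, for planar elasticity, in \cite{AT26}.

A more recent line of research tries to steer the crack by boundary forces. Existence of optimal forces and optimality conditions for time-discrete regularized models are found in \cite{NWW1,NWW2,HN}, and space-time computations in \cite{KSW}. Existence for a viscous damage model is proven in \cite{FH}, where the deliberate creation of damage is named as an application. For a single sharp crack, the energy release rate is controlled in \cite{HMO}. Our starting point is the work of Khimin, Lankeit, Steinbach and Wick \cite{KLSW}. They minimize the time integral of the energy under the exact irreversibility constraint and derive the KKT system. This system, without its complementarity condition, then constrains an optimal control problem whose goal is to approximate a desired fracture pattern.

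These works minimize the distance to a desired pattern, but they do not say how small this distance can be made. The objective here is to answer that question, with the complementarity condition kept. To our knowledge, no controllability result has been available for phase-field fracture. There are three difficulties. The force enters only the displacement equation, and only on the boundary. The energy is not convex, so that neither uniqueness nor continuity in time can be assumed. Finally, damage created in the wrong place can never be removed.

We use the Runge approximation property of elliptic equations \cite{Lax}. In inverse problems it gives \emph{localized potentials}, which have large energy in one region and small energy in another; see \cite{Geb} and, for elasticity, \cite{EHMR}. Runge approximation has also been used to control fluid particles \cite{GH}. On its own it does not solve our problem. A localized potential is designed for one fixed stiffness, whereas the stiffness changes in an unknown way as soon as the load is switched on. We therefore design all forces for the \emph{completely damaged} body and let the crack grow in many small steps. The central estimate, Proposition~\ref{prop:growth}, shows that a step releases at most $1+\gamma$ times the surface energy it needs, with $\gamma$ as small as we please. Hence almost no energy is left for damage elsewhere. Further tools are the lattice argument of \cite{Gia}, the perforations of \cite{CM,DMM}, and the low-dimensional approximation of local solutions from \cite{BH}.

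The new results are the following. In dimension $d\ge3$, every growing family of compact cracks can be tracked by one force that works for all solutions and all initial states; for $d=2$ the same holds for cracks attached to the control boundary (Theorem~\ref{thm:control}). For $d\ge3$, a phase-field is approximately reachable if and only if it lies below the initial one and is stable without load (Theorem~\ref{thm:reach}). In the plane, attachment is necessary (Theorem~\ref{thm:plane}). The model of \cite{KLSW} shows the same dichotomy (Theorem~\ref{thm:st}), and for $d\ge3$ the nonconvex control problem tends to a convex projection problem as the Tikhonov parameter vanishes (Corollary~\ref{cor:oc}).

Section~2 collects notation and facts on stable phase-fields. Section~3 states the forward problem and the main results, and Section~4 constructs the control. The reachable set for $d\ge3$ is determined in Section~5, and the planar obstruction is proven in Section~6. Section~7 treats the space-time model and the upper level problem. Section~8 concludes.

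\section{Theory for stable phase-fields}

In this section we fix the setting and describe the phase-field that represents a given crack.

\subsection{Notation}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Gamma_D,\Gamma_N\subset\partial\Omega$ be disjoint, where $\Gamma_D$ has positive surface measure and $\Gamma_N$ is nonempty and relatively open. The rest of the boundary is traction free. We set $I=[0,T]$ and
\[
Q=L^2(\Gamma_N;\R^d),\quad V_u=\{v\in H^1(\Omega;\R^d): v|_{\Gamma_D}=0\},\quad H=H^1(\Omega),\quad X=\{\ph\in H:0\le\ph\le1\}.
\]
The value $\ph=1$ means intact material. We write $\|\cdot\|_A$ and $(\cdot,\cdot)_A$ for the norm and scalar product of $L^2(A)$, and $\wedge,\vee$ for minimum and maximum. Inequalities between functions hold almost everywhere.

The parameters $\eps,G_c,\mu>0$, $\lambda>-2\mu/d$ and $\kappa\in(0,1)$ are fixed. Let $e(u)$ be the symmetric gradient and $\C\xi=2\mu\xi+\lambda\operatorname{tr}(\xi)\,\mathrm{Id}$. The degradation function is $(1-\kappa)\ph^2+\kappa$. To shorten formulas, we put $k=\kappa/(1-\kappa)$ and measure strains by $\langle\xi,\xi'\rangle=(1-\kappa)\,\C\xi:\xi'$ and $|\xi|^2=\langle\xi,\xi\rangle$. The space $H$ carries the scalar product
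\[
a(\ph,\zeta)=G_c\eps(\nabla\ph,\nabla\zeta)_\Omega+\frac{G_c}\eps(\ph,\zeta)_\Omega ,
\]
and $M=a(1,1)$. The surface energy and the total energy of \cite{BFM,KLSW} then read
\[
S(\ph)=\tfrac12\|1-\ph\|_H^2,\qquad E(q,u,\ph)=\frac12\int_\Omega(k+\ph^2)|e(u)|^2+S(\ph)-(q,u)_{\Gamma_N}.
\]
We often use the identity
\begin{equation}\label{eq:mod}
S(\ph\wedge\psi)+S(\ph\vee\psi)=S(\ph)+S(\psi).
\end{equation}
For $q\in Q$ and $\ph\in X$, the displacement $u=u(q,\ph)\in V_u$ is the solution of
\begin{equation}\label{eq:u}
\int_\Omega(k+\ph^2)\langle e(u),e(v)\rangle=(q,v)_{\Gamma_N}\quad\text{for all }v\in V_u .
\end{equation}
It depends continuously on $(q,\ph)\in Q\times X$ if $X$ carries the $L^2$ topology. We call $\ph$ \emph{stable under $q$} if
\begin{equation}\label{eq:stab}
a(\ph-1,\zeta)+\int_\Omega\ph\,|e(u(q,\ph))|^2\zeta\le0\quad\text{for all bounded }\zeta\in H,\ \zeta\ge0 .
\end{equation}
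Every such $\ph$ belongs to the set of states that are stable without load,
\[
\cS=\{\ph\in X: a(\ph-1,\zeta)\le0\text{ for all }\zeta\in H,\ \zeta\ge0\}.
\]
Thus $\cS$ consists of the subsolutions in $X$ of $-\eps^2\Delta\ph+\ph=1$ with natural boundary condition. Expanding the square gives
\begin{equation}\label{eq:gap}
\tfrac12\|\ph-\psi\|_H^2\le S(\psi)-S(\ph)\quad\text{for }\ph\in\cS,\ \psi\in H,\ \psi\le\ph .
\end{equation}
In particular $S\le S(0)=M/2$ on $\cS$. The set $\cS$ is convex and compact in $L^2(\Omega)$.

\subsection{Crack profiles and capacity}

For measurable $f\colon\Omega\to[0,1]$, let $\Pi f$ be the minimizer of $S$ over $\{\psi\in H:\psi\le f\}$. Truncation and the variational inequality show that $\Pi f\in\cS$. Moreover, $\Pi f$ is the \emph{largest} element of $\cS$ below $f$. Indeed, if $\chi\in\cS$, $\chi\le f$ and $\zeta=(\chi-\Pi f)^+$, then $a(\chi-1,\zeta)\le0\le a(\Pi f-1,\zeta)$, whence $\zeta=0$. It follows that $\Pi$ preserves order and that $\cS$ is closed under $\vee$.

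For open $D\subset\Omega$ and $\ph\in\cS$ we define
\[
P_D\ph=\Pi(\ph\one_{\Omega\setminus D}),\qquad \cp D=S(P_D1).
\]
So $P_D\ph$ is the cheapest state below $\ph$ that is completely damaged in $D$. The capacity is monotone, subadditive by \eqref{eq:mod}, and continuous along increasing unions by lower semicontinuity.

\begin{lemma}\label{lem:P}
Let $D\subset D'\subset\Omega$ be open and $\ph,\chi\in\cS$.
\begin{enumerate}
\item[(a)] If $\ph\le\chi$, then $S(P_{D'}\ph)-S(P_D\ph)\le S(P_{D'}\chi)-S(P_D\chi)$.
\item[(b)] $\frac12\|P_{D'}\ph-P_D\ph\|_H^2\le S(P_{D'}\ph)-S(P_D\ph)\le\cp D'-\cp D$.
\item[(c)] $P_{D'}P_D=P_{D'}$ and $\|P_D\ph-P_D\chi\|_H^2\le8\sqrt M\,\|\ph-\chi\|_H$.
\item[(d)] If $\ph\le\delta$ in $D$, then $S(P_D\ph)\le S(\ph)+M\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $P_D\ph\wedge P_{D'}\chi$ competes with $P_{D'}\ph$, and $P_D\ph\vee P_{D'}\chi$ competes with $P_D\chi$. So \eqref{eq:mod} gives (a). Part (b) follows from \eqref{eq:gap} and (a) with $\chi=1$. The identity in (c) follows from the description of $\Pi$ as a largest element. For $m=\ph\vee\chi$, \eqref{eq:gap} and (a) for the pair $\emptyset\subset D$ yield
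\[
\tfrac12\|P_D\ph-P_Dm\|_H^2\le S(P_D\ph)-S(P_Dm)\le S(\ph)-S(m)\le\sqrt M\,\|\ph-\chi\|_H .
\]
The same holds with $\ph$ and $\chi$ exchanged, which proves (c). For (d), use the competitor $(\ph-\delta)^+$.
\end{proof}

For compact $K\subset\overline\Omega$, let $K^r=\{x\in\Omega:\dist(x,K)<r\}$ and
\[
\cp K=\lim_{r\to0}\cp K^r,\qquad P_K\ph=\lim_{r\to0}P_{K^r}\ph .
\]
By (b), the second limit exists in $H$, uniformly for $\ph\in\cS$. Therefore (c) also holds for compact sets. We call $P_K\ph$ the \emph{profile of the crack $K$} added to $\ph$. The function $P_K1$ is the usual diffuse representation of $K$. Since the constraint $\psi\le1$ can be dropped by truncation, it satisfies
\begin{equation}\label{eq:prof}
a(P_K1-1,\zeta)=0\quad\text{for all $\zeta\in H$ that vanish near $K$.}
\end{equation}
Recall that points have capacity zero, and that segments have capacity zero if $d\ge3$.

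\begin{definition}
A compact set $K\subset\overline\Omega$ is \emph{attached} if each of its connected components meets $\overline{\Gamma_N}$. It is \emph{admissible} if it is attached or if $d\ge3$. An open set $D\subset\Omega$ is \emph{accessible} if each of its components contains $\Omega\cap U$ for a neighbourhood $U$ of some point of $\Gamma_N$.
\end{definition}

\begin{lemma}\label{lem:acc}
If $K$ is admissible and $\eta>0$, there is an accessible $D$ with $\|P_D\ph-P_K\ph\|_H^2\le2\eta$ for all $\ph\in\cS$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:P}(b), we need an accessible $D$ that contains some $K^{r'}$ and satisfies $\cp D\le\cp K+\eta$. Choose $r$ with $\cp K^r\le\cp K+\eta/2$. Cover $K$ by finitely many open neighbourhoods $U_i\subset B_r(x_i)$ of points $x_i\in K$ such that $\Omega\cap U_i$ is connected, and let $D_1=\Omega\cap\bigcup U_i$.

If $K$ is attached, each $U_i$ is joined to some $U_j$ that meets $\Gamma_N$ by a chain of these sets in which neighbours share a point of $K$, hence a point of $\Omega$. So $D=D_1$ is accessible. If $d\ge3$, take a connected finite union $L\subset\overline\Omega$ of segments that meets $\Gamma_N$ and every component of $D_1$. It is attached and has capacity zero. The first case gives an accessible $D_2\supset L\cap\Omega$ with $\cp D_2\le\eta/2$, and we take $D=D_1\cup D_2$.
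\end{proof}

\subsection{Pointwise estimates}

Every $\ph\in\cS$ satisfies $-\eps^2\Delta\ph\le1$. The local maximum principle \cite[Theorem~8.17]{GT}, applied near $\partial\Omega$ after flattening and even reflection, gives $C,r_0>0$ with
\begin{equation}\label{eq:LB}
\esssup_{\Omega\cap B_r(x)}\ph\le C\bigl(r^{-d/2}\|\ph\|_{\Omega\cap B_{2r}(x)}+r^2\bigr)\quad\text{for }\ph\in\cS,\ x\in\overline\Omega,\ r\le r_0 .
\end{equation}
Hence, if $U\Subset U'\subset\R^d$ are open, smallness of $\ph\in\cS$ in $L^2(\Omega\cap U')$ implies smallness in $L^\infty(\Omega\cap U)$. For balls, smallness even spreads to a slightly larger set.

\begin{lemma}\label{lem:ball}
For $r>0$ and $\theta\in(0,1)$ there are $\sigma\in(0,r)$ and $\delta>0$ such that the following holds. If $B_{2r}(x)\subset\Omega$, $\ph\in\cS$ and $\|\ph\|_{B_r(x)}\le\delta$, then $\ph\le\theta$ in $B_{r+\sigma}(x)$.
\end{lemma}
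\begin{proof}
Let $w$ be the radial solution of $-\eps^2\Delta w=1$ in $B_{2r}(x)\setminus\overline{B_{r-\sigma}(x)}$ with the values $\theta/2$ on the inner and $1$ on the outer sphere. Its Lipschitz constant is bounded for $\sigma\le r/2$. Fix $\sigma$ so small that $w\le\theta$ up to the radius $r+\sigma$. By \eqref{eq:LB}, $\ph\le\theta/2$ in $B_{r-\sigma/2}(x)$ if $\delta$ is small. The maximum principle then gives $\ph\le w$ in the annulus.
\end{proof}

\section{Phase-field fracture as a control system}

We now formulate the quasi-static forward problem and state the main results for it.

\subsection{Problem statement}

A \emph{control} is a function $q\in C^1(I,Q)$ with $q(0)=0$.

\begin{problem}\label{prob:evo}
Given a control $q$ and $\ph_0\in\cS$, find $\ph\colon I\to X$ with $\ph(0)=\ph_0$ such that, with $u(t)=u(q(t),\ph(t))$ and $E(t)=E(q(t),u(t),\ph(t))$, for all $0\le s\le t\le T$,
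\begin{align}
&\ph(t)\le\ph(s),\tag{E\,1}\label{E1}\\
&\ph(t)\text{ is stable under }q(t),\tag{E\,2}\label{E2}\\
&E(t)\le E(s)-\int_s^t(\dot q,u)_{\Gamma_N}.\tag{E\,3}\label{E3}
\end{align}
\end{problem}

We call a solution an \emph{evolution}. By \eqref{E1}, $\ph$ is continuous in $L^2(\Omega)$ outside a countable set of times. So $u$ is bounded, and continuous outside this set. If $\ph$ is regular in time, then \eqref{E1}--\eqref{E3} is the usual complementarity system: given the first two conditions, the third one is equivalent to $\partial_\ph E\,\dot\ph=0$. In general we allow jumps, and we use no rule to select among the solutions.

An evolution is called \emph{energetic} if equality holds in \eqref{E3} and
\begin{equation}\label{eq:glob}
E(t)\le E(q(t),v,\psi)\quad\text{for all }t\in I,\ v\in V_u,\ \psi\in X,\ \psi\le\ph(t).
\end{equation}
Testing with $\psi=(\ph(t)-s\zeta)^+$ and letting $s\downarrow0$ shows that \eqref{eq:glob} implies \eqref{E2}.

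It is well known that energetic evolutions exist for all $q$ and $\ph_0$ as above, cf.\ \cite{Gia,TM}. One can apply \cite[Theorem~2.1.6]{MR} on $X$ with the weak topology, with the energy $\min_vE(q(t),v,\ph)+\int_\Omega\ph$ and the dissipation $\int_\Omega(\ph-\psi)$ for $\psi\le\ph$ (and $\infty$ otherwise). The state $\ph_0$ satisfies \eqref{eq:glob} by \eqref{eq:gap}. Sublevels are compact, and the elastic energy and the power are bounded and weakly continuous. Finally, \eqref{eq:glob} is preserved if $\ph_n\rightharpoonup\ph$, because \eqref{eq:mod} gives $\limsup\,[S(\ph_n\wedge\psi)-S(\ph_n)]\le S(\psi)-S(\ph)$ for $\psi\le\ph$.

\subsection{Main results}

\begin{theorem}\label{thm:control}
Let $K(t)\subset\overline\Omega$, $t\in I$, be compact sets with $K(s)\subset K(t)$ for $s\le t$. If $d=2$, assume that they are attached. For every $\eta>0$ there is a control $q\in C_c^\infty((0,T),Q)$ such that every evolution, with any initial value $\ph_0\in\cS$, satisfies
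\[
\|\ph(T)-P_{K(T)}\ph_0\|_H^2+\int_I\|\ph(t)-P_{K(t)}\ph_0\|_H^2\dt\le\eta .
\]
\end{theorem}

We call $\psi$ \emph{approximately reachable} from $\ph_0$ if for each $\eta>0$ there is a control for which every evolution starting at $\ph_0$ satisfies $\|\ph(T)-\psi\|_\Omega\le\eta$. By \eqref{E1} and \eqref{E2}, no evolution leaves the compact convex set
\[
\cS(\ph_0)=\{\psi\in\cS:\psi\le\ph_0\}.
\]
For $d\ge3$ this is the only restriction.

\begin{theorem}\label{thm:reach}
If $d\ge3$, the set of states that are approximately reachable from $\ph_0\in\cS$ equals $\cS(\ph_0)$.
\end{theorem}

In the plane there is a topological obstruction. We define the \emph{crack set} of $\psi\in\cS$ as the compact set
\[
Z(\psi)=\Bigl\{x\in\overline\Omega:\essinf_{\Omega\cap B_r(x)}\psi=0\text{ for all }r>0\Bigr\}.
\]
A compact set $K\subset\overline\Omega$ is \emph{nondegenerate} if each of its components meets $\Omega$ and has more than one point.

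\begin{theorem}\label{thm:plane}
Let $d=2$ and let the Lipschitz boundary $\partial\Omega$ be piecewise $C^1$.
\begin{enumerate}
\item[(a)] Let $\ph_n$ be energetic evolutions with initial value $\ph_0$ and arbitrary controls, and let $\ph_n(T)\to\psi$ in $L^2(\Omega)$. Then every point of $\Omega\cap Z(\psi)\setminus Z(\ph_0)$ lies in a component of $Z(\psi)$ that meets $\overline{\Gamma_N}$.
\item[(b)] For nondegenerate $K$, the profile $P_K1$ is approximately reachable from $\ph_0=1$ if and only if $K$ is attached.
\end{enumerate}
\end{theorem}

\section{Construction of the control}

In this section we prove Theorem~\ref{thm:control}. A \emph{cycle} is a control in $C_c^\infty((t_-,t_+),Q)$. A statement about a cycle refers to all its evolutions on $[t_-,t_+]$, with arbitrary initial value in $\cS$, and we write $\ph_\pm=\ph(t_\pm)$. Problem~\ref{prob:evo} is invariant under increasing affine changes of time. Hence cycles can be placed on any interval and applied one after another.

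A \emph{pulse} with force $q\in Q$ is a cycle $\ell(t)q$, where $\ell$ rises monotonically from $0$ to $1$ on $[t_-,t_*]$ and falls monotonically to $0$ on $[t_*,t_+]$.

\subsection{The completely damaged body as a reference}

For $q\in Q$, let $e_q^*=e(u(q,0))$ be the strain of the completely damaged body. It solves a problem with constant coefficients. The next lemma is a variant of the localized potentials in \cite{Geb,EHMR}, with the same duality proof.

\begin{lemma}\label{lem:runge}
If $D$ is accessible, there are $q_n\in Q$ with $\|e^*_{q_n}\|_{\Omega\setminus D}\to0$ and $|e^*_{q_n}|\to\infty$ in measure on $D$.
\end{lemma}
\begin{proof}
Let $B$ be a finite union of open balls with disjoint closures contained in $D$. Let $\xi$ be a symmetric matrix and $O=(\Omega\setminus D)\cup B$. We show that $\xi\one_B$ lies in the closure of $\{e_q^*|_O:q\in Q\}$ in $L^2(O)$. This suffices, since $|\xi|$ can be taken large and, by Vitali's theorem, $|D\setminus B|$ small.

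Let $F\in L^2(O)$ be a symmetric matrix field orthogonal to all $e^*_q$, extended by zero. Define $w\in V_u$ by
\[
\int_\Omega\langle e(w),e(v)\rangle=\int_\Omega\langle F,e(v)\rangle\quad\text{for all }v\in V_u .
\]
By \eqref{eq:u}, $(q,w)_{\Gamma_N}=k\int_\Omega\langle F,e_q^*\rangle=0$ for all $q$, so $w=0$ on $\Gamma_N$.

Let $G$ be a component of $D$. Take a ball $U$ around a point of $\Gamma_N$ with $\Omega\cap U\subset G\setminus\overline B$ and $U\cap\partial\Omega\subset\Gamma_N$. The extension of $w$ by zero solves the homogeneous Lam\'e system in $U$. It is therefore analytic, and so it vanishes in $U$. Since $w$ is also analytic in the connected set $G\setminus\overline B$, it vanishes there. Thus $w\in H^1_0(B)$. For $v\in C_c^\infty(D;\R^d)$ with $e(v)=\xi$ in $B$ we obtain
\[
\int_B\langle F,\xi\rangle=\int_\Omega\langle F,e(v)\rangle=\int_\Omega\langle e(w),e(v)\rangle=\int_B\langle e(w),\xi\rangle=0 .\qedhere
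\]
\end{proof}

We compare the true strain with the reference strain.

\begin{lemma}\label{lem:rho}
Let $q\in Q$, $\ph\in X$, $e=e(u(q,\ph))$ and $e^*=e_q^*$. Then
\begin{equation}\label{eq:rho}
k\|e-e^*\|_\Omega\le\bigl\|\ph^2\min\{|e|,|e^*|\}\bigr\|_\Omega .
\end{equation}
If $\ph$ is stable under $q$, then $\|\ph e\|_\Omega^2\le M$, and for every open $A\subset\Omega$,
\begin{equation}\label{eq:force}
\|\ph e^*\|_A\le(1+k^{-1})(2M\cp A)^{1/4}+k^{-1}\|e^*\|_{\Omega\setminus A}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\rho=e-e^*$. Subtracting the two equations \eqref{eq:u} gives $k\|\rho\|_\Omega^2=-\int_\Omega\ph^2\langle e,\rho\rangle$. Pointwise we have $-\langle e,\rho\rangle\le|e||\rho|$ and $-\langle e,\rho\rangle\le-\langle e^*,\rho\rangle\le|e^*||\rho|$. This proves \eqref{eq:rho}. Testing \eqref{eq:stab} with $\zeta=1-P_A1$ yields
\[
\|\ph e\|_A^2\le a(1-\ph,\zeta)\le(2M\cp A)^{1/2}\le M.
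\]
Now \eqref{eq:force} follows from $\|\ph e^*\|_A\le\|\ph e\|_A+\|\rho\|_\Omega$ and $k\|\rho\|_\Omega\le\|\ph e\|_A+\|e^*\|_{\Omega\setminus A}$.
\end{proof}

The next lemma bounds the surface energy that a pulse can create. It rests on the monotonicity inequality for the Neumann-to-Dirichlet map, cf.\ \cite[Lemma~3.1]{EHMR}.

\begin{lemma}\label{lem:pulse}
For a pulse with force $q$, and with $\tau=\ell^2$,
\[
S(\ph_+)-S(\ph_-)\le\frac12\int_{t_-}^{t_*}\dot\tau(t)\,\|\ph(t)e_q^*\|_\Omega^2\dt\le\frac12\|e_q^*\|_\Omega^2 .
\]
\end{lemma}
\begin{proof}
Let $\Lambda(t)=(q,u(q,0)-u(q,\ph(t)))_{\Gamma_N}$. Expanding the squares and using \eqref{eq:u}, we find
\[
\Lambda(t)=\min_{v\in V_u}\int_\Omega\bigl(k|e(v)-e_q^*|^2+\ph(t)^2|e(v)|^2\bigr).
\]
Hence $0\le\Lambda(t)\le\|\ph(t)e^*_q\|_\Omega^2$. We have $E(t_\pm)=S(\ph_\pm)$, $u(t)=\ell(t)u(q,\ph(t))$ and $\int_{t_-}^{t_+}\dot\tau=0$. So \eqref{E3} becomes $S(\ph_+)-S(\ph_-)\le\frac12\int_{t_-}^{t_+}\dot\tau\Lambda\dt$. The integrand is nonpositive after $t_*$.
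\end{proof}

\subsection{Growth of the damaged region}

Damaging $D$ completely costs at least $S(P_D\ph_-)-S(\ph_-)$. If $\ph_-$ is already small in $D$, one pulse does it at nearly this cost.

\begin{proposition}\label{prop:growth}
For every $\gamma\in(0,1]$ there is $\theta=\theta(\gamma)\in(0,1)$ with the following property. For every accessible $D$ and every $\delta>0$ there is a pulse such that $\|\ph_+\|_D\le\delta$ and, whenever $\ph_-\le\theta$ in $D$,
\begin{equation}\label{eq:growth}
S(\ph_+)-S(\ph_-)\le(1+\gamma)\bigl[S(P_D\ph_-)-S(\ph_-)\bigr]+\delta .
\end{equation}
\end{proposition}
\begin{proof}
Choose $\theta<\min\{1,k/2\}$ with $(1-2\theta/k)^{-2}<1+\gamma$. Take $q=q_n$ from Lemma~\ref{lem:runge}, and write $e^*=e^*_q$ and $\delta_n=\|e^*\|_{\Omega\setminus D}$. By \eqref{eq:force} with $A=\Omega$ at the time $t_*$, and by \eqref{E1}, we have $\|\ph_+e^*\|_\Omega\le C$. Thus
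\[
\|\ph_+\|_D^2\le C^2m^{-2}+\bigl|D\cap\{|e^*|\le m\}\bigr|\quad\text{for all }m>0,
\]
and the first claim holds for large $n$.

For the second claim we introduce a convex comparison problem,
\[
V(\tau)=\min\bigl\{S(\psi)+\tfrac\tau2\|\psi e^*\|_\Omega^2:\psi\in X,\ \psi\le\ph_-\bigr\},\qquad 0\le\tau\le1,
\]
with minimizer $\psi_\tau$. The function $V$ is concave and Lipschitz, and $\frac12\|\psi_\tau e^*\|_\Omega^2$ is a supergradient at $\tau$. Moreover $V(0)=S(\ph_-)$ by \eqref{eq:gap}, and $P_D\ph_-$ is a competitor for $V(1)$. Therefore
\begin{equation}\label{eq:V}
\frac12\int_0^1\|\psi_\tau e^*\|_\Omega^2\,\mathrm d\tau=V(1)-V(0)\le S(P_D\ph_-)-S(\ph_-)+\tfrac12\delta_n^2 .
\end{equation}

Fix a time with $\tau=\tau(t)>0$. Write $\ph=\ph(t)$, $\psi=\psi_\tau$, $e=e(u(q,\ph))$, $\rho=e-e^*$ and $\zeta=(\ph-\psi)^+$. Since $\psi+\zeta\le\ph_-$, minimality of $\psi$ and stability of $\ph$ give
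\[
a(\ph-1,\zeta)+\tau\int_\Omega\ph|e|^2\zeta\le0\le a(\psi-1,\zeta)+\tau\int_\Omega\psi|e^*|^2\zeta .
\]
We subtract, drop the term $a(\ph-\psi,\zeta)=\|\zeta\|_H^2$, and use $|e|^2\ge|e^*|^2-2|e^*||\rho|$. This yields
\[
\|\zeta e^*\|_\Omega^2\le\int_\Omega\ph\zeta\,(|e^*|^2-|e|^2)\le2\|\zeta e^*\|_\Omega\|\rho\|_\Omega .
\]
As $\ph\le\ph_-\le\theta$ in $D$, \eqref{eq:rho} gives $k\|\rho\|_\Omega\le\theta\|\ph e^*\|_\Omega+\delta_n$. With $\ph\le\psi+\zeta$ we arrive at
\[
\|\ph e^*\|_\Omega\le\|\psi e^*\|_\Omega+\frac2k\bigl(\theta\|\ph e^*\|_\Omega+\delta_n\bigr).
\]
By the choice of $\theta$ and Young's inequality, $\|\ph(t)e^*\|_\Omega^2\le(1+\gamma)\|\psi_{\tau(t)}e^*\|_\Omega^2+C_\gamma\delta_n^2$. We insert this into Lemma~\ref{lem:pulse}, substitute $\tau$ for $t$, and use \eqref{eq:V}. This gives \eqref{eq:growth} for large $n$.
\end{proof}

\subsection{Nucleation}

To start the growth we need a damaged seed at $\Gamma_N$. It can be created with arbitrarily little energy.

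\begin{proposition}\label{prop:seed}
Let $x_0\in\Gamma_N$ and $\eta>0$. There are arbitrarily small open neighbourhoods $U$ of $x_0$, with $\Omega\cap U$ connected, such that for every $\delta>0$ some cycle gives
\[
\ph_+\le\delta\ \text{ in }\Omega\cap U\qquad\text{and}\qquad S(\ph_+)-S(\ph_-)\le\eta .
\]
\end{proposition}
\begin{proof}
By the exterior cone condition, for small $r$ there are points $y_r$ with $|y_r-x_0|=r$ and $\dist(y_r,\Omega)\ge cr$. The field
\[
w_r(x)=r^{d/2}\frac{x-y_r}{|x-y_r|^d}
\]
is harmonic and divergence free in $\Omega$, so it solves the Lam\'e system. Its strain satisfies $|e(w_r)|=c'r^{d/2}|x-y_r|^{-d}$ with $c'>0$. With $A_r=\Omega\cap B_{\sqrt r}(x_0)$ we get, as $r\to0$,
\begin{equation}\label{eq:wr}
\|e(w_r)\|_\Omega\le C,\qquad\|e(w_r)\|_{\Omega\setminus A_r}\to0,\qquad|e(w_r)|\ge c''r^{-d/2}\ \text{ in }\Omega\cap B_{2r}(x_0).
\end{equation}
Fix a smooth cut-off $\chi$ that equals $1$ near $x_0$ and whose support meets $\partial\Omega$ only in $\Gamma_N$. Let $q_r=\kappa\,\C e(\chi w_r)\nu$, where $\nu$ is the outer normal. Then $\chi w_r$ solves the problem for $u(q_r,0)$ up to a volume force of size $O(r^{d/2})$. Hence $\|e^*_{q_r}-e(w_r)\|_\Omega\to0$.

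Fix $s>0$ such that $s^2\|e^*_{q_r}\|_\Omega^2\le\eta$ for all small $r$, and apply a pulse with force $sq_r$. By Lemma~\ref{lem:pulse} it increases $S$ by at most $\eta/2$. Let $\ph$ be the resulting state. Since $\cp A_r\to0$, \eqref{eq:force} and \eqref{eq:wr} show that $r^{-d/2}\|\ph\|_{\Omega\cap B_{2r}(x_0)}\to0$, uniformly over all evolutions. By \eqref{eq:LB}, we can fix $r$ so small that $\ph\le\theta(1)$ in $\Omega\cap B_r(x_0)$ and that this set has capacity at most $\eta/8$.

Choose open neighbourhoods $U\Subset U'\subset B_r(x_0)$ of $x_0$ whose intersections with $\Omega$ are connected. Given $\delta$, apply a second pulse, taken from Proposition~\ref{prop:growth} with $\gamma=1$, $D=\Omega\cap U'$ and a tolerance $\delta'\le\eta/4$. By Lemma~\ref{lem:P}(b) it increases $S$ by at most $2\cp D+\delta'\le\eta/2$. By \eqref{eq:LB}, $\ph_+\le\delta$ in $\Omega\cap U$ if $\delta'$ is small enough.
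\end{proof}

\subsection{Controllability}

\begin{proposition}\label{prop:main}
For every accessible $D$ and every $\eta>0$ there is a cycle with $\|\ph_+-P_D\ph_-\|_H\le\eta$.
\end{proposition}
\begin{proof}
Let $\gamma\in(0,1)$ and $\theta=\theta(\gamma)$. We may assume that $D\neq\emptyset$, since the zero force leaves $\ph_-$ unchanged by \eqref{E3} and \eqref{eq:gap}.

\emph{Step 1: Geometry.} Choose a nonempty compact $L\subset D$ whose interior has capacity at least $\cp D-\gamma$. It meets finitely many components $G_1,\dots,G_m$ of $D$. Proposition~\ref{prop:seed} with energy tolerance $\gamma/m$ provides seeds $\Omega\cap U_i\subset G_i$. Let $D_0$ be their union. Pick $y_i\in\Omega\cap U_i$ and compact connected sets $L_i\subset G_i$ that contain $y_i$ and $L\cap G_i$. Fix $r$ so small that $B_r(y_i)\subset D_0$ and $B_{2r}(x)\subset D$ for all $x\in\bigcup L_i$. Let $\sigma$ be given by Lemma~\ref{lem:ball} for $r$ and $\theta$.

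Since the $L_i$ are compact and connected, there are $x_1,\dots,x_N\in\bigcup L_i$ with $L\subset\bigcup B_r(x_j)$ such that each $x_j$ is one of the $y_i$ or has distance less than $\sigma$ from an earlier point. The sets $D_j=D_{j-1}\cup B_r(x_j)$ are accessible, and $L\subset D_N\subset D$.

\emph{Step 2: The cycle.} Let $\delta=\min\{\theta,\gamma/N\}$. We first apply the $m$ cycles of Proposition~\ref{prop:seed}. They lead to a state $\ph^0$ with $\ph^0\le\delta$ in $D_0$ and $S(\ph^0)\le S(\ph_-)+\gamma$. Then, for $j=1,\dots,N$, we apply the pulse of Proposition~\ref{prop:growth} for $D_j$ and call the resulting state $\ph^j$. We take its tolerance at most $\delta$, and so small that Lemma~\ref{lem:ball} gives both
\[
\ph^j\le\delta\ \text{ in }B_r(x_j)\qquad\text{and}\qquad\ph^j\le\theta\ \text{ in }B_{r+\sigma}(x_j).
\]
By \eqref{E1} and the choice of the points, $\ph^j\le\delta$ in $D_j$ and $\ph^{j-1}\le\theta$ in $D_j$. So \eqref{eq:growth} applies at each step.

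\emph{Step 3: Summation.} By Lemma~\ref{lem:P}(d) and (a),
\[
S(P_{D_j}\ph^{j-1})-S(\ph^{j-1})\le S(P_{D_j}\ph^{j-1})-S(P_{D_{j-1}}\ph^{j-1})+M\delta\le S(P_{D_j}\ph_-)-S(P_{D_{j-1}}\ph_-)+M\delta .
\]
The right hand side telescopes. Summing \eqref{eq:growth}, we obtain for $\ph_+=\ph^N$
\[
S(\ph_+)\le S(\ph_-)+\gamma+(1+\gamma)\bigl[S(P_{D_N}\ph_-)-S(\ph_-)\bigr]+(2M+1)N\delta\le S(P_{D_N}\ph_-)+C\gamma,
\]
where $C$ depends only on $M$. The function $\chi=P_{D_N}\ph_+$ lies below both $\ph_+$ and $P_{D_N}\ph_-$, and $S(\chi)\le S(\ph_+)+M\delta$ by Lemma~\ref{lem:P}(d). So \eqref{eq:gap} gives
\[
\|\ph_+-\chi\|_H^2\le2M\gamma,\qquad\|P_{D_N}\ph_--\chi\|_H^2\le2(C+M)\gamma .
\]
Finally, $\|P_{D_N}\ph_--P_D\ph_-\|_H^2\le2\gamma$ by Lemma~\ref{lem:P}(b). The claim follows for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Let $t_j=jT/N$ and $\psi(t)=P_{K(t)}\ph_0$. By Lemma~\ref{lem:acc} and Proposition~\ref{prop:main}, for any $\delta>0$ there is a cycle on $[t_{j-1},t_j]$ with $\|\ph(t_j)-P_{K(t_j)}\ph(t_{j-1})\|_H\le\delta$. Let $q$ consist of these $N$ cycles. By Lemma~\ref{lem:P}(c) and induction, $\max_{j\ge1}\|\ph(t_j)-\psi(t_j)\|_H\to0$ as $\delta\to0$ for fixed $N$, uniformly over all evolutions and initial values. By \eqref{eq:gap},
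\[
\sum_{j=1}^N\int_{t_{j-1}}^{t_j}\|\ph(t)-\ph(t_j)\|_H^2\dt\le\frac{2T}N\sum_{j=1}^N\bigl[S(\ph(t_j))-S(\ph(t_{j-1}))\bigr]\le\frac{MT}N ,
\]
and the same holds for the nonincreasing path $\psi$. It remains to choose first $N$ large and then $\delta$ small.
\end{proof}

\begin{remark}
In mechanical terms, the damaged region acts as a channel that carries large stresses to the current front. This requires the residual stiffness $\kappa>0$. For $d\ge3$ a thin channel has almost no capacity and leaves almost no trace in the phase-field. In the plane every channel is itself a crack.
\end{remark}

\section{The reachable set in three and more dimensions}

Here we show that crack profiles are dense in $\cS(\ph_0)$. For $\ph_0=1$ this is a form of the density theorem for relaxed Dirichlet problems \cite{DMM}. We give a short proof with the test functions of \cite{CM}.

\begin{lemma}\label{lem:dense}
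For $\psi\in\cS(\ph_0)$ there are finite unions $K_n\subset\overline\Omega$ of closed balls with $P_{K_n}\ph_0\to\psi$ in $L^2(\Omega)$.
\end{lemma}
\begin{proof}
We begin with $\ph_0=1$. For $s>0$, let $\psi_s$ minimize $\frac12\|\cdot-\psi\|_\Omega^2+sS$ over $H$. Then $\psi_s\to\psi$ in $L^2(\Omega)$ as $s\to0$. The weak maximum principle gives $\psi\le\psi_s\le1$ and $\psi_s\ge sG_c/(\eps+sG_c)$. So $h=(\psi_s-\psi)/(s\psi_s)$ is bounded and nonnegative, and $\psi_s$ is the unique solution $v\in H$ of
\begin{equation}\label{eq:h}
a(v-1,\zeta)+(hv,\zeta)_\Omega=0\quad\text{for all }\zeta\in H .
\end{equation}
It suffices to approximate $\psi_s$.

Consider the open cubes $C_i\subset\Omega$ of a grid of width $1/n$ for which $h_i=\int_{C_i}h>0$. Let $B_i$ be the inscribed ball, let $B_i'\subset B_i$ be a concentric closed ball, and put $K_n=\bigcup B_i'$. Let $w_n$ be the continuous function that is $0$ in $K_n$, harmonic in each $B_i\setminus B_i'$, and $1$ elsewhere. We choose the radius of $B_i'$ such that
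\[
G_c\eps\int_{\partial B_i}\partial_\nu w_n=G_c\eps\|\nabla w_n\|_{B_i}^2=h_i .
\]
Then $w_n$ is bounded in $H$, and $w_n\to1$ in $L^2(\Omega)$ by Poincar\'e's inequality. Along a subsequence, $v_n=P_{K_n}1\rightharpoonup v$ in $H$. For $\zeta\in C^\infty(\overline\Omega)$ we may test \eqref{eq:prof} with $w_n\zeta$, which is the limit of $(w_n-\delta)^+\zeta$ as $\delta\to0$. Green's formula in the annuli gives
\[
0=G_c\eps\int_\Omega(w_n\nabla v_n-v_n\nabla w_n)\cdot\nabla\zeta+\frac{G_c}\eps\int_\Omega(v_n-1)w_n\zeta+\sum_ih_im_i ,
\]
where $m_i$ is the mean of $\zeta v_n$ over $\partial B_i$. The scaled trace and Poincar\'e inequalities give $\sum_i\|\zeta v_n-m_i\|_{C_i}^2\le Cn^{-2}$. Hence the last sum tends to $(hv,\zeta)_\Omega$. So $v$ solves \eqref{eq:h}, and $v=\psi_s$.

For general $\ph_0$, choose $K_n$ with $v_n=P_{K_n}1\rightharpoonup\psi$ in $H$. By \eqref{eq:gap}, minimality and \eqref{eq:mod}, applied to the sets $K_n^r$ with $r\to0$,
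\[
\tfrac12\|v_n-P_{K_n}\ph_0\|_H^2\le S(v_n\wedge\ph_0)-S(v_n)=S(\ph_0)-S(v_n\vee\ph_0).
\]
Since $v_n\vee\ph_0\rightharpoonup\psi\vee\ph_0=\ph_0$, the upper limit of the right hand side is at most zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
Approximately reachable states lie in $\cS(\ph_0)$, because evolutions exist and stay in this closed set. The converse follows from Lemma~\ref{lem:dense} and Theorem~\ref{thm:control} with $K(t)=K_n$.
\end{proof}

\section{The obstruction in the plane}

In this section $d=2$ and $\partial\Omega$ is piecewise $C^1$. We show that material which is not completely damaged shields the region behind it. We then bound the strains in that region at all times by a single function, and build a barrier from this function.

\subsection{Shielding}

\begin{lemma}\label{lem:shield}
Let $\psi_n\in\cS$ converge to $\psi$ in $L^2(\Omega)$. Let $x\in\Omega$ lie in a component of $Z(\psi)$ that does not meet $\overline{\Gamma_N}$. Then there are a ball $B\subset\Omega$ around $x$ and constants $C,n_0$ such that
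\[
\|e(u(q,\ph))\|_B\le C\|\ph\, e(u(q,\ph))\|_\Omega
\]
for all $q\in Q$ and all $\ph\in X$ with $\ph\ge\psi_n$ for some $n\ge n_0$.
\end{lemma}
\begin{proof}
A component of a compact set is the intersection of its relatively open and closed neighbourhoods. So there is a relatively open and closed $Z_1\subset Z(\psi)$ that contains $x$ and misses $\overline{\Gamma_N}$. Choose $\chi\in C_c^\infty(\R^2;[0,1])$ with $\chi=1$ near $Z_1$ and $\chi=0$ near $(Z(\psi)\setminus Z_1)\cup\overline{\Gamma_N}$, and choose $B\subset\{\chi=1\}$. By Sard's theorem there is a compact interval $J\subset(0,1)$ of regular values whose level curves cross $\partial\Omega$ transversally and avoid its corners. Put $\Sigma_s=\Omega\cap\{\chi=s\}$. The compact set $\overline\Omega\cap\chi^{-1}(J)$ misses $Z(\psi)$, so $\psi\ge c>0$ on it.

Suppose that the claim fails. After scaling the forces, we find along a subsequence $\ph_n\ge\psi_n$ and $u_n=u(q_n,\ph_n)$ such that $e_n=e(u_n)$ satisfies $\|e_n\|_B=1$ and $\|\psi_ne_n\|_\Omega\to0$. By the coarea formula and Fatou's lemma, there are an interior point $s$ of $J$ and a further subsequence such that
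\[
\|\psi_ne_n\|_{\Sigma_s}\to0,\qquad\psi_n\rightharpoonup\psi\ \text{ in }H^1(\Sigma_s),\qquad\psi\ge c\ \text{ on }\Sigma_s,
\]
and such that $s$ is a Lebesgue point of all the functions $s'\mapsto\|e_n\|^2_{\Sigma_{s'}}$. Since $\Sigma_s$ is a finite union of curves, $\psi_n\to\psi$ uniformly on it. Hence $\|e_n\|_{\Sigma_s}\to0$.

Let $\omega$ be the component of $\Omega\cap\{\chi>s\}$ that contains $B$. It is a Lipschitz domain. Put $v_n=u_n$ if $\partial\omega\cap\Gamma_D$ has positive length. Otherwise let $v_n$ be $u_n$ minus a suitable infinitesimal rigid motion. In both cases Korn's inequality gives $\|v_n\|_{H^1(\omega)}\le C\|e_n\|_\omega$. The function $\one_\omega\min\{1,(\chi-s)/\delta\}\,v_n$ belongs to $V_u$ and vanishes on $\Gamma_N$. We use it in \eqref{eq:u} and let $\delta\to0$. The Cauchy--Schwarz and trace inequalities give
\[
k\|e_n\|_\omega^2\le C\|e_n\|_{\Sigma_s}\|v_n\|_{H^1(\omega)} .
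\]
So $\|e_n\|_\omega\to0$, which contradicts $\|e_n\|_B=1$.
\end{proof}

\subsection{An envelope for the strains}

A bound on the strain at each single time is not enough, because damage accumulates over arbitrarily many cycles. Fix concentric balls $B_R\subset B_{4R}\subset\Omega$. For $\ph\in X$ let $\mathcal L_\ph u=\operatorname{div}((k+\ph^2)\C e(u))$.

We use the Meyers estimate for elasticity \cite{HMW}: there is $p_0>2$ such that, on a ball, $\mathcal L_\ph\colon W^{1,p}_0\to W^{-1,p}$ is an isomorphism for $2\le p\le p_0$, with bounds independent of $\ph\in X$. By Caccioppoli's inequality and a cut-off, solutions of $\mathcal L_\ph u=0$ in a ball $B'$ then satisfy
\begin{equation}\label{eq:meyers}
\|u\|_{W^{1,p_0}(B)}\le C\|u\|_{B'}\quad\text{for }B\Subset B' .
\end{equation}
We fix $p\in(2,p_0)$.

\begin{lemma}\label{lem:env}
Let $\Phi\subset\cS$ be totally ordered. There is $F\in L^p(B_R)$, with norm bounded independently of $\Phi$, such that $|e(u)|\le F$ in $B_R$ whenever $\|e(u)\|_{B_{4R}}\le1$ and $\mathcal L_\ph u=0$ in $B_{4R}$ for some $\ph\in\Phi$.
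\end{lemma}
\begin{proof}
We combine the approximation argument of \cite{BH} with Kolmogorov's chaining. Fix $0<\beta<1-2/p$.

\emph{Step 1: One coefficient.} The solutions of $\mathcal L_\ph u=0$ in a ball form a Hilbert space under the $L^2$ norm. The restriction to a smaller concentric ball factors through the embedding $H^1\hookrightarrow L^2$, so its $i$-th singular value is $O(i^{-1/2})$. The restriction from $B_{3R}$ to $B_{2R}$ is a product of $m$ such maps for any $m$. Its singular values are therefore $O(i^{-m/2})$, uniformly in $\ph$. By \eqref{eq:meyers}, for each $j\ge0$ there is thus a space $Y_j(\ph)\subset L^p(B_R)$ of dimension at most $C2^{\beta j}$ with
\[
\dist_{L^p(B_R)}\bigl(e(u),Y_j(\ph)\bigr)\le2^{-j}\|u\|_{B_{3R}}\quad\text{if }\mathcal L_\ph u=0\text{ in }B_{3R}.
\]

\emph{Step 2: Nets.} Divide $[0,M/2]$ into $4^j$ equal intervals, nested in $j$. For each interval that meets $S(\Phi)$, choose one element of $\Phi$ with energy in that interval. Let $\ph^{(j)}$ be the element chosen for the interval of $S(\ph)$. Then $\ph^{(j)}$ determines $\ph^{(j-1)}$. Since $\Phi$ is totally ordered, \eqref{eq:gap} gives $\|\ph-\ph^{(j)}\|_H\le\sqrt M\,2^{-j}$.

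Let $u$ and $\ph$ be as in the statement. After subtracting an infinitesimal rigid motion, $\|u\|_{W^{1,p_0}(B_{3R})}\le C$. Let $u_j$ solve $\mathcal L_{\ph^{(j)}}u_j=0$ in $B_{3R}$ with the boundary values of $u$. In the plane, $H$ embeds into $L^r(\Omega)$ for $1/r=1/p-1/p_0$. Hence
\[
\|u-u_j\|_{W^{1,p}(B_{3R})}\le C\|(\ph-\ph^{(j)})e(u)\|_{L^p(B_{3R})}\le C2^{-j}.
\]
So there are $y_j\in Y_j(\ph^{(j)})$ with $\|e(u)-y_j\|_{L^p(B_R)}\le C2^{-j}$.

\emph{Step 3: Chaining.} With $y_{-1}=0$ we have $e(u)=\sum_{j\ge0}(y_j-y_{j-1})$. The $j$-th term has norm at most $C2^{-j}$. It lies in one of at most $4^j$ spaces $Y$ of dimension at most $C2^{\beta j}$, and this family of spaces depends only on $\Phi$ and $j$. By Auerbach's lemma, each $Y$ has a basis $(b_i)$ of unit vectors whose coordinate functionals have norm one. Then $F_Y=\sum_i|b_i|$ satisfies $\|F_Y\|_{L^p}\le\dim Y$ and $|y|\le\|y\|_{L^p}F_Y$ for $y\in Y$. So the $j$-th term is bounded pointwise by $F_j=C2^{-j}\max_YF_Y$, and
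\[
\|F_j\|_{L^p}\le C\,2^{-j}\,4^{j/p}\,2^{\beta j}.
\]
By the choice of $\beta$, the series $F=\sum_jF_j$ converges in $L^p(B_R)$.
\end{proof}

\subsection{Barrier and necessity of attachment}

\begin{lemma}\label{lem:barrier}
Let $\ph$ be an energetic evolution with $\ph_0\ge c_0>0$ in $B_R$. Assume that $|e(u(t))|^2\le W$ in $B_R$ for all $t$, where $\|W\|_{L^{p/2}(B_R)}\le C_0$. Then $\ph(T)\ge c_1$ in $B_{R/2}$, where $c_1>0$ depends on the evolution only through $c_0$ and $C_0$.
\end{lemma}
\begin{proof}
Let $z\in H^1_0(B_R)$ solve $-G_c\eps\Delta z=W$. Since $p/2>1$, we have $0\le z\le C$. Take $\chi\in C_c^\infty(B_R;[0,1])$ with $\chi=1$ in $B_{R/2}$, and put $b=c\chi^2\exp(-z)$. Completing a square gives
\[
-G_c\eps\Delta b+Wb\le c\,G_c\eps\bigl(|\Delta(\chi^2)|+4|\nabla\chi|^2\bigr).
\]
For small $c\le c_0$, the right hand side is at most $G_c(1-b)/\eps$. So $b\le\ph_0$ is a subsolution for the functional $G(\psi)=S(\psi)+\frac12\int_{B_R}W\psi^2$. As in \eqref{eq:gap},
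\begin{equation}\label{eq:G}
\tfrac12\|b-\psi\|_H^2\le G(\psi)-G(b)\quad\text{for }\psi\in X,\ \psi\le b .
\end{equation}

Take a partition $(t_i)$ of $I$. Write $\ph_i,u_i,q_i$ for the values at $t_i$, and put $b_i=b\wedge\ph_i$ and $\psi_i=\ph_i\vee b_{i-1}\le\ph_{i-1}$. Since $\ph_i\wedge b_{i-1}=b_i$, we have
\[
S(\psi_i)-S(\ph_i)=S(b_{i-1})-S(b_i),\qquad\psi_i^2-\ph_i^2=b_{i-1}^2-b_i^2\ge0 .
\]
Therefore \eqref{eq:glob} at the time $t_{i-1}$, tested with $(u_i,\psi_i)$, yields
\[
E(t_{i-1})\le E(t_i)+(q_i-q_{i-1},u_i)_{\Gamma_N}+G(b_{i-1})-G(b_i).
\]
We sum over $i$ and refine the partition. As $u$ is bounded and continuous almost everywhere, we obtain
\[
G(b\wedge\ph(T))-G(b)\le E(T)-E(0)+\int_I(\dot q,u)_{\Gamma_N}\dt=0 .
\]
By \eqref{eq:G}, $\ph(T)\ge b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
(a) Suppose that the component of some $x\in\Omega\cap Z(\psi)\setminus Z(\ph_0)$ misses $\overline{\Gamma_N}$. Apply Lemma~\ref{lem:shield} with $\psi_n=\ph_n(T)$. Choose $B_{4R}(x)\subset B$ so small that $\ph_0\ge c_0>0$ there. By Lemma~\ref{lem:rho}, $\|e(u_n(t))\|_B\le C\sqrt M$ for all $t$ and all $n\ge n_0$. Lemma~\ref{lem:env} with $\Phi=\ph_n(I)$ gives majorants $W_n\ge|e(u_n(t))|^2$ that are bounded in $L^{p/2}(B_R(x))$. By Lemma~\ref{lem:barrier}, $\psi\ge c_1>0$ near $x$. This contradicts $x\in Z(\psi)$.

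(b) Sufficiency follows from Theorem~\ref{thm:control}. Necessity follows from (a), the existence of energetic evolutions, and the inclusions
\begin{equation}\label{eq:Z}
K\cap\Omega\subset Z(P_K1)\subset K ,
\end{equation}
which we now prove. Away from $K$, the function $\psi=P_K1$ solves $-\eps^2\Delta\psi=1-\psi\ge0$ by \eqref{eq:prof}. The weak Harnack inequality \cite[Theorem~8.18]{GT}, with reflection at $\partial\Omega$, gives the second inclusion. If $x\in K\cap\Omega$, all small circles around $x$ meet $K$, because $K$ is nondegenerate. Along a sequence $r\to0$, the functions $P_{K^r}1$ converge uniformly on almost every such circle, and each of them has a zero on it. So $\psi$ is continuous and has a zero on almost every small circle. Hence $x\in Z(\psi)$.
\end{proof}

\section{Space-time model and upper level problem}

We return to the model of \cite{KLSW}, in which the whole history is found by one minimization. It is a different forward problem from Problem~\ref{prob:evo}, so it needs its own proofs.

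\subsection{Problem statement}

In \cite{KLSW}, where $d=2$, the phase-field is sought in $H^1(I,H^2(\Omega))$ with $\ph(0)=\ph_0$ and $\dot\ph\le0$. The energy does not control this norm. To have existence of minimizers, we work with
\[
\cM=\{\ph\in L^2(I,H):0\le\ph(t)\le\ph(s)\le\ph_0\text{ for almost all }s<t\}.
\]

\begin{problem}\label{prob:st}
Given $q\in L^2(I,Q)$ and $\ph_0\in\cS$, minimize $f(u,\ph)=\int_IE(q(t),u(t),\ph(t))\dt$ over $L^2(I,V_u)\times\cM$.
\end{problem}

We call $(u,\ph)$ a \emph{critical point} if $u$ minimizes the convex functional $f(\cdot,\ph)$ and $\ph$ minimizes the convex functional $f(u,\cdot)$ over $\cM$.

\begin{lemma}\label{lem:st}
Problem~\ref{prob:st} has a minimizer. Every critical point satisfies $\ph(t)\in\cS(\ph_0)$ for almost all $t$. If $d=2$ and $\ph_0\in\cS\cap H^2(\Omega)$, every solution of the system \emph{(KKT\,1)--(KKT\,5)} of \cite{KLSW} is a critical point.
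\end{lemma}
\begin{proof}
A minimizing sequence is bounded in $L^2(I,V_u\times H)$. Its phase-fields are monotone in time, hence bounded in $BV((0,T)\times\Omega)$, and a subsequence converges almost everywhere. So the direct method applies. For a critical point, $t\mapsto\Pi\ph(t)$ belongs to $\cM$ and does not have a larger value of $f(u,\cdot)$. By strict convexity it equals $\ph$.

For a solution of the KKT system, convexity shows that $u$ minimizes $f(\cdot,\ph)$ and that $\ph$ minimizes $f(u,\cdot)$ over the feasible set of \cite{KLSW}. Let $\psi\in L^2(I,H)$ be bounded, nonincreasing and below $\ph_0$. Extend $\ph_0-\psi$ by zero for $t<0$ and by local reflections in space, and mollify with a kernel that uses only past times. Subtracting the results from $\ph_0$ gives uniformly bounded feasible functions that converge to $\psi$ in $L^2(I,H)$. Hence $f(u,\ph)\le f(u,\psi)$. The choice $\psi=\ph\vee0$ shows that $\ph\ge0$, so $\ph\in\cM$.
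\end{proof}

\subsection{Controllability}

\begin{theorem}\label{thm:st}
\begin{enumerate}
\item[(a)] Let $K$ be admissible, $\ph_0\in\cS$ and $\eta>0$. There is a time-independent force $q\in Q$ such that every critical point satisfies $\int_I\|\ph(t)-P_K\ph_0\|_H^2\dt\le\eta$.
\item[(b)] Let $d=2$, let $\partial\Omega$ be piecewise $C^1$, and let $\ph_0=1$. If $K$ is nondegenerate and not attached, then no sequence of critical points, for any forces, satisfies $\ph_n\to P_K1$ in $L^2(I\times\Omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For critical points $(u_n,\ph_n)$ we write $e_n=e(u_n)$. Comparison with the phase-field $0$ gives
\begin{equation}\label{eq:apriori}
\int_I\bigl(2S(\ph_n)+\|\ph_ne_n\|_\Omega^2\bigr)\dt\le MT .
\end{equation}

(a) By Lemma~\ref{lem:acc} we may replace $P_K\ph_0$ by $\psi=P_D\ph_0$ with $D$ accessible. Take $q_n$ from Lemma~\ref{lem:runge} and any corresponding critical points. It suffices to show that $\ph_n\to\psi$ in $L^2(I,H)$.

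By \eqref{eq:rho} and \eqref{eq:apriori}, $\ph_ne^*_{q_n}$ is bounded in $L^2(I\times\Omega)$. Hence $\ph_n\to0$ in $L^2(I\times D)$. So all weak accumulation points of $\ph_n$ and of $\ph_n\vee\psi$ in $L^2(I,H)$ lie below $\ph_0\one_{\Omega\setminus D}$. Under this constraint, $\psi$ is the unique minimizer of $S$. Comparison with $\ph_n\wedge\psi$ and \eqref{eq:mod} now give
\[
\limsup_{n\to\infty}\frac12\int_I\|\ph_ne_n\|_D^2\dt\le\limsup_{n\to\infty}\int_I\bigl[S(\psi)-S(\ph_n\vee\psi)\bigr]\dt\le0 .
\]
By \eqref{eq:rho}, $e_n-e^*_{q_n}\to0$ in $L^2(I\times\Omega)$. Thus $e_n\to0$ in $L^2(I\times(\Omega\setminus D))$, and comparison with $\psi$ gives $\limsup\int_IS(\ph_n)\dt\le TS(\psi)$. Therefore $\psi$ is the only weak accumulation point of $\ph_n$, and the convergence is strong.

(b) Suppose that $\ph_n\to\psi=P_K1$. In a component of $K$ that misses $\overline{\Gamma_N}$, choose a point $x\in\Omega$ that is not interior to $K$. This is possible since $\Omega$ is connected. Along a subsequence, $\ph_n(t_0)\to\psi$ in $L^2(\Omega)$ for almost every $t_0\in(0,T)$. Fix such a $t_0$ with $\ph_n(t_0)\in\cS$ and $\ph_n(t)\ge\ph_n(t_0)$ for almost all $t<t_0$ and all $n$. By \eqref{eq:Z}, Lemma~\ref{lem:shield} applies at $x$. Together with \eqref{eq:meyers} and \eqref{eq:apriori}, it shows that $W_n=\int_0^{t_0}|e_n|^2\dt$ is bounded in $L^{p/2}(B')$ for a ball $B'$ around $x$. Let $W$ be a weak accumulation point.

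For $0\le\zeta\in C_c^\infty(B')$, replace $\ph_n$ by $(\ph_n+s\zeta)\wedge1$ on $(0,t_0)$. This competitor lies in $\cM$, and $s\downarrow0$ gives $\int_0^{t_0}a(1-\ph_n,\zeta)\dt\le\int_{B'}W_n\zeta$. In the limit,
\[
0\le t_0\,a(1-\psi,\zeta)\le\int_{B'}W\zeta .
\]
Hence $\psi\in W^{2,p/2}_{\rm loc}(B')$, and $\psi$ is continuous in $B'$. By \eqref{eq:Z} it vanishes on $K\cap B'$, so $\Delta\psi=0$ almost everywhere on this set. Outside $K$ we have $\Delta\psi\le0$. Thus $\psi$ is superharmonic and nonnegative in $B'$, with $\psi(x)=0$. It follows that $\psi=0$ in $B'$. By \eqref{eq:Z} we get $B'\subset K$, which contradicts the choice of $x$.
\end{proof}

\subsection{Vanishing Tikhonov parameter}

For $\ph_d\in L^2(\Omega)$, $q_r\in Q$ and $\alpha>0$, the cost functional of \cite{KLSW} is
\[
\mathcal J_\alpha(q,\ph)=\frac12\int_I\bigl(\|\ph(t)-\ph_d\|_\Omega^2+\alpha\|q(t)-q_r\|_{\Gamma_N}^2\bigr)\dt .
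\]
Let $j(\alpha)$ be its infimum under any one of three constraints: $\ph$ comes from a minimizer of Problem~\ref{prob:st}, $\ph$ comes from a critical point, or $\ph$ is an energetic evolution.

\begin{corollary}\label{cor:oc}
\begin{enumerate}
\item[(a)] Let $d\ge3$, and let $\bar\psi$ be the $L^2$ projection of $\ph_d$ onto the convex set $\cS(\ph_0)$. Then
\[
\lim_{\alpha\to0}j(\alpha)=\frac T2\|\bar\psi-\ph_d\|_\Omega^2 .
\]
All feasible pairs with $\mathcal J_\alpha(q_\alpha,\ph_\alpha)\le j(\alpha)+o(1)$ satisfy $\ph_\alpha\to\bar\psi$ in $L^2(I\times\Omega)$.
\item[(b)] Let $d=2$, let $\partial\Omega$ be piecewise $C^1$, and let $\ph_0=1$ and $\ph_d=P_K1$ with $K$ nondegenerate. Then $j(\alpha)\to0$ as $\alpha\to0$ if and only if $K$ is attached.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Feasible states take values in $\cS(\ph_0)$, so $\|\ph(t)-\ph_d\|_\Omega^2\ge\|\bar\psi-\ph_d\|_\Omega^2+\|\ph(t)-\bar\psi\|_\Omega^2$. By Lemma~\ref{lem:dense} and Theorem~\ref{thm:st}(a) or Theorem~\ref{thm:control}, there are feasible pairs, independent of $\alpha$, whose state is as close to $\bar\psi$ in $L^2(I\times\Omega)$ as we wish. These two facts give both claims.

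(b) Sufficiency follows from the same two theorems. If $j(\alpha)\to0$, some feasible states converge to $P_K1$ in $L^2(I\times\Omega)$, and along a subsequence also at some time $t_0>0$. Then $K$ is attached by Theorem~\ref{thm:st}(b), or by Theorem~\ref{thm:plane}(a) on $[0,t_0]$ together with \eqref{eq:Z}.
\end{proof}

\begin{remark}
The upper level problem of \cite{KLSW} omits the complementarity condition \emph{(KKT\,5)}. Without it, every sufficiently regular nonincreasing path in $\cS$ that starts at $\ph_0$ is feasible with zero force: take $u=0$, $l_2(t)=\int_t^Ta(1-\ph(s),\cdot)\,\mathrm ds$ and $l_1=-l_2(0)$. So that relaxation does not see the planar obstruction.
\end{remark}

\section{Conclusions}

We determined which cracks boundary forces can create in phase-field fracture with exact irreversibility. In three and more dimensions every crack can be approximated, and the approximately reachable states are exactly the stable phase-fields below the initial one. In the plane, a nondegenerate crack can be approximated from the intact state exactly if it is attached to the control boundary. The dichotomy holds for quasi-static evolutions and for the space-time complementarity model. All statements concern fixed $\eps>0$ and $\kappa>0$ and the energy without a tension--compression split. The forces come from a duality argument, and no bound on their size is obtained. The cost of control and its dependence on $\eps$ and $\kappa$ remain open.

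\end{document}
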